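# A Short Proof of Quasi-Polynomial Learning in Partially Observable Games with Information Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhang proved that equilibria of $\gamma$-observable partially observable stochastic games can be learned in quasi-polynomial time and samples under five standard information-sharing structures. We give a short, self-contained proof that does not invoke the belief-contraction and barycentric-spanner theorems on which theirs rests. Filter stability follows from one convexity argument, exploration uses one likelihood-ratio test, and a single backward induction handles all five structures. The exponent in the complexity improves from $\gamma^{-4}\log\frac{SHO}{\gamma\epsilon}$ to $\gamma^{-2}\log\frac{SH}{\epsilon}$.

## 1 Introduction

Agents in a shared environment seldom see its state, and they seldom see the same things. The standard model for this situation, the partially observable stochastic game (POSG), is intractable in general. Liu and Zhang [LZ23] showed that two conditions together make it tractable: the joint observation is $\gamma$-*observable*, and the agents *share information* in one of five standard ways. With $S$ states, $A$ joint actions, $O$ joint observations, horizon $H$ and sharing delay $d$, they learn an $\epsilon$-equilibrium with probability $1-\delta$ using time and samples

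$$
(AO)^{C\left(\gamma^{-4}\log\frac{SHO}{\gamma\epsilon}+d\right)}\log\tfrac1\delta \tag{1}
$$

[LZ23, Section 5.2 and Appendix C.2]. Their proof builds a theory of approximate common information on top of two substantial single-agent theorems [GMR22a, GMR22b]. This leads to the following question:

> *Does quasi-polynomial learning in these games have a short proof from first principles?*

**Contributions.** We give such a proof, with a bound stronger than (1) (Theorem 3). The quasi-polynomial planning theorem of [LZ23] follows as well. Beyond elementary probability, we use only Hoeffding's inequality and a standard no-swap-regret algorithm.

The plan is to learn one finite-memory model that predicts the value of *every* policy, and then solve that model as a game in its own right. This replaces each main component of the existing proof.

| Existing proof | This proof |
|---|---|
| Belief contraction in Rényi divergence [GMR22a], and several variants | One induction using convexity (Lemma 3) |
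| Exploration by barycentric spanners [GMR22b] | A likelihood-ratio test (Lemmas 5 and 6) |
| Approximate common beliefs, checked for each structure in planning and again in learning | One exact formula (Lemma 1) |
| $2HS$ candidate models, best responses, and policy selection | A stopping rule that certifies the model |

We do not revisit the hardness results of [LZ23] or its extension to team optima.

### 1.1 Related Work

**Information sharing.** Backward induction over common information, with a Bayesian game at each stage, is due to Nayyar et al. [NGLB14]. Solving the stage game with one swap-regret learner per type is taken from [LZ23]. Later work uses approximate common information when states are visible during training [CLOZ24] or when communication is learned [LYZ26]. Infinite-horizon truncation is studied in [SM26], with filter stability as an assumption.

**Observable single-agent problems.** Observability was introduced in [EKM07]. Golowich, Moitra and Rohatgi [GMR22a] used square-root potentials to show that windows of length about $\gamma^{-4}\log(S/\epsilon)$, or $\gamma^{-2}\log^2(S/\epsilon)$, suffice for filtering. Their learning paper [GMR22b] is the closest to ours. From it we keep the window model, the sampling scheme, and the idea of measuring progress by newly reached hidden states. Song et al. [SRSB25] extend that analysis, and note that compounding errors obstruct the direct use of standard exploration on windows. Dobson, Jog and Shiu [DJS26] avoid filter stability and plan in time $(AOSH/\epsilon)^{O(\gamma^{-2}\log(H/\epsilon))}$, for one agent and a known model.

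**Exploration.** Our loop and its coupling analysis follow the explore-or-exploit pattern of [KS02, BT02], with a likelihood ratio in place of a visit count. Thresholds on density ratios appear in other settings, for example [HCJ23].

**Notation.** We write $[n]=\{1,\dots,n\}$ and $o_{j:k}=(o_j,\dots,o_k)$, dropping indices below $1$. The distributions on a finite set $B$ form $\Delta(B)$. For a nonnegative vector $f$, $|f|$ is the sum of its entries. The letter $C$ denotes universal constants.

## 2 Preliminaries

### 2.1 POSGs and information sharing

**Model.** A POSG $\mathcal G$ has $n$ agents, states $\mathcal S$, joint actions $\mathcal A=\prod_i\mathcal A_i$ and joint observations $\mathcal O=\prod_i\mathcal O_i$, of sizes $S,A,O$. It starts from $s_1\sim\mu_1$. At step $h\in[H]$, the observation $o_h\sim\mathbb O_h(\cdot\mid s_h)$ is drawn and the agents choose $a_h$. Agent $i$ then receives $r_{i,h}(s_h,a_h)\in[0,1]$, and $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$.

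The game is *cooperative* if all rewards coincide, and *zero-sum* if $n=2$ and $r_{1,h}+r_{2,h}=1$. An agent with one action and one observation can be deleted, so we assume $AO\ge\max\{2,n\}$.

**Assumption 1 (Observability).** For some $\gamma\in(0,1]$, all $h\in[H]$ and all $b,b'\in\Delta(\mathcal S)$,
$$\|\mathbb O_h^\top b-\mathbb O_h^\top b'\|_1\ge\gamma\|b-b'\|_1,$$
where $\mathbb O_h^\top b$ is the law of $o_h$ when $s_h\sim b$.

**Assumption 2 (Sharing).** There are a set $I\subseteq[n]$ of *controllers* and delays $d_i\in\{0,\dots,d\}$, with $d_i\le1$ for $i\in I$. Transitions depend on $a_h$ only through the *control* $u_h=(a_{i,h})_{i\in I}$. The common information and the private information of agent $i$ are
$$c_h=\big(u_{1:h-1},\,(o_{j,1:h-d_j})_{j\in[n]}\big),\qquad p_{i,h}=o_{i,h-d_i+1:h}.$$

Let $U\le A$ be the number of controls, and let $p_h=(p_{i,h})_{i\in[n]}$. The *history* before step $h$ is
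$$x_h=(o_1,u_1,\dots,o_{h-1},u_{h-1}).$$
Thus $(c_h,p_h)$ and $(x_h,o_h)$ contain the same entries.

### 2.2 Policies and value functions

Under a *policy* $\pi$, agent $i$ draws $a_{i,h}$ from a distribution determined by $c_h$, $p_{i,h}$ and a shared random seed. A *product policy* uses no shared seed. We write $V_i^{\pi,\mathcal G}$ for the expected total reward of agent $i$.

A *central policy* is a sequence of deterministic maps $(x_h,o_h)\mapsto a_h$. Fixing the randomness of a policy shows that it is a mixture of central policies.

As in [LZ23], training is centralized. The learner knows the spaces, $\gamma$ and the information structure. It chooses joint actions and sees joint observations and rewards, but never states. A sample is one episode, and time is counted in arithmetic operations.

### 2.3 Solution concepts

A *modification* $\phi$ for agent $i$ replaces its action at each step $h$ by a function of $(c_h,p_{i,h},a_{i,h})$. We denote the resulting policy by $\phi\diamond\pi$.

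**Definition 1.** A policy is an *$\epsilon$-correlated equilibrium* (CE) if no agent gains more than $\epsilon$ by a modification. It is an *$\epsilon$-coarse correlated equilibrium* (CCE) if no agent gains more than $\epsilon$ by switching to a policy of its own with independent randomness. An *$\epsilon$-Nash equilibrium* (NE) is a product $\epsilon$-CCE.

An independent deviation is a mixture of modifications that ignore $a_{i,h}$. Hence an $\epsilon$-CE is an $\epsilon$-CCE, and a product $\epsilon$-CE is an $\epsilon$-NE. It therefore suffices to consider modifications.

## 3 The Five Information-Sharing Structures

All the examples of [LZ23, Section 3] satisfy Assumption 2.

| Example | Controllers | Delays |
|---|---|---|
| 1. One-step delayed sharing | $[n]$ | all $d_i=1$ |
| 2. One controller, asymmetric delay | $\{1\}$ | $d_1=0,\ d_2=d$ |
| 3. Symmetric information | $[n]$ | all $d_i=0$ |
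| 4. One-directional one-step delay | $\{1,2\}$ | $d_1=0,\ d_2=1$ |
| 5. Uncontrolled state process | $\emptyset$ | all $d_i=d$ |

In Example 4 the common information contains $o_{2,1:h-1}$, as in the proofs of [LZ23].

## 4 Planning and Learning with Finite-Memory Models

Fix $L\ge1$. For a step $h$, put $t=t(h)=\max\{1,h-L\}$. The *window* at step $h$ is
$$w_h=(o_t,u_t,\dots,o_{h-1},u_{h-1}),$$
so that $x_h=(x_t,w_h)$.

**Definition 2.** A *model $\mathcal M$ with memory $L$* is a game with the actions, observations and information structure of $\mathcal G$, but no hidden state. It draws $o_h\sim\widehat P_h(\cdot\mid w_h)$ and pays $\widehat r_{i,h}(w_h,o_h,a_h)\in[0,1]$. Values and equilibria are defined as in $\mathcal G$.

### 4.1 Planning in a finite-memory model

**Theorem 1.** Under Assumption 2, an $\epsilon$-CE of any model with memory $L$ can be computed deterministically in time $(AO)^{C(L+d)}\operatorname{poly}(H,1/\epsilon)$. The output is a product policy if the model is zero-sum or cooperative.

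### 4.2 Learning a finite-memory model

Given an accuracy $\alpha$ and a confidence parameter $\delta$, both in $(0,\frac12]$, set
$$\kappa=\frac{14H^2S}{\alpha},\qquad K=\kappa^3,\qquad \theta=\kappa^{-4},\qquad L=\Big\lceil\frac{2}{\gamma^2}\ln\frac1\theta\Big\rceil,$$
$$\eta=\frac{\theta}{2(AO)^{2L+1}},\qquad N=\Big\lceil\eta^{-2}\ln\frac1{\eta\delta}\Big\rceil .$$

The algorithm distrusts its model whenever the model finds a window far more likely than the data did.

**Algorithm 1.** Start with a list $\Psi$ containing one constant central policy. Repeat the following for at most $HS+1$ rounds.

1. **Sample.** For each $h\in[H]$, collect $N$ fresh episodes. In each, follow a uniformly chosen member of $\Psi$ before step $t(h)$, and play uniformly random joint actions from step $t(h)$ on.

2. **Estimate.** From the episodes collected for $h$, compute:
   - $\widehat q_h(w)$, the frequency of $w_h=w$ multiplied by $U^{h-t}$;
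   - $\widehat P_h(\cdot\mid w)$, the empirical law of $o_h$ given $w_h=w$;
   - $\widehat r_{i,h}(w,o,a)$, the empirical mean reward given $(w_h,o_h,a_h)=(w,o,a)$.

   Where there are no data, use the uniform law and the reward $\frac12$. This defines a model $\mathcal M$.

3. **Test.** Say that $x_h=(x_t,w_h)$ raises an *alarm* at step $h$ if
$$\widehat P(w_h\mid x_t):=\prod_{k=t}^{h-1}\widehat P_k(o_k\mid w_k)\;>\;K\,\widehat q_h(w_h). \tag{2}$$
Compute a central policy $\pi$ that maximizes the probability $\mathbb P^{\pi,\mathcal M}(\text{alarm})$ of an alarm at some step. If this probability is at most $6HS/\kappa$, return $\mathcal M$. Otherwise add $\pi$ to $\Psi$.

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 uses $(AO)^{CL}\log\frac1\delta$ time and samples. With probability at least $1-\delta$, it returns a model such that
$$|V_i^{\pi,\mathcal G}-V_i^{\pi,\mathcal M}|\le\alpha$$
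for every agent $i$ and every mixture $\pi$ of central policies. If $\mathcal G$ is zero-sum or cooperative, so is $\mathcal M$.

Together, these two theorems give the main result.

**Theorem 3.** Let $\epsilon,\delta\in(0,\frac12]$, and suppose Assumptions 1 and 2 hold. There is an algorithm that, with probability at least $1-\delta$, learns an $\epsilon$-CE (hence an $\epsilon$-CCE) of $\mathcal G$, and an $\epsilon$-NE if $\mathcal G$ is zero-sum or cooperative. Its time and sample complexities are at most
$$(AO)^{C\left(\gamma^{-2}\log\frac{SH}{\epsilon}+d\right)}\log\tfrac1\delta .$$
If $\mathcal G$ is known, such an equilibrium can be computed deterministically within the same time bound, without the factor $\log\frac1\delta$.

## 5 Technical Details

### 5.1 Proof of Theorem 1

**Step 1: Computing the common belief exactly.** Let $\widehat c_h$ consist of the entries of $c_h$ with time index at least $h-L-d$.

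**Lemma 1.** In $\mathcal M$, under any policy and for any $c_h$ of positive probability, the law of $p_h$ given $c_h$ is
$$\beta_h(p_h\mid\widehat c_h)\ \propto\prod_{k=\max\{1,h-d+1\}}^{h}\widehat P_k(o_k\mid w_k).$$

*Proof.* Fix the randomness of the policy. The probability of $(c_h,p_h)$ is then $\prod_{k\le h}\widehat P_k(o_k\mid w_k)$ times an indicator. The indicator says that, for each $i\in I$ and $k<h$, the action $a_{i,k}$ is the one chosen at $(c_k,p_{i,k})$.

Since $d_i\le1$ for controllers, all these variables belong to $c_h$. So the indicator, and its average over the randomness, depend only on $c_h$. The factors with $k\le h-d$ also depend only on $c_h$. All of these cancel on conditioning, and the remaining factors depend only on $(\widehat c_h,p_h)$. ∎

If the product vanishes for every $p_h$, we choose $\beta_h(\cdot\mid\widehat c_h)$ arbitrarily.

**Step 2: Solving one stage.** A *stage game* has types $p=(p_i)_i$ with a prior $\beta$, and payoffs $Q_i(p,a)\in[0,H]$. A *prescription* $\psi_i$ maps agent $i$'s type to a distribution on $\mathcal A_i$. A *$\xi$-solution* is a uniform mixture of prescription profiles under which no agent gains more than $\xi$ by replacing $a_i$ with a function of $(p_i,a_i)$.

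We use the following result of Blum and Mansour [BM07]. For $m$ actions and $J$ rounds, there is a deterministic algorithm that chooses $y^j\in\Delta([m])$ before seeing the gains $g^j\in[0,1]^m$, runs in polynomial time, and guarantees
$$\max_{\phi:[m]\to[m]}\ \sum_{j\le J}\sum_a y^j(a)\big(g^j(\phi(a))-g^j(a)\big)\le Cm\sqrt{J\log m}.$$

**Lemma 2.** A $\xi$-solution can be computed in time polynomial in $H$, $1/\xi$ and the size of the payoff tables. It can be taken to be a single profile if all payoffs coincide, or if $n=2$ and $Q_1+Q_2$ is constant.

*Proof.* Run one copy of the above algorithm for each pair $(i,p_i)$ of positive probability. In each round the copies together specify a profile. Give copy $(i,p_i)$ the gains $a_i\mapsto\mathbb E[Q_i(p,a_i,a_{-i})\mid p_i]/H$, computed under that profile. Averaging the regret bounds over $p_i$ shows that the uniform mixture of $J=\operatorname{poly}(A,H,1/\xi)$ rounds is a $\xi/2$-solution.

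In the constant-sum case, let $v$ be agent 1's payoff under this mixture, and let $\bar\psi_1,\bar\psi_2$ be the averaged prescriptions. Agent 1 earns at most $v+\xi/2$ against $\bar\psi_2$, and $\bar\psi_1$ guarantees it at least $v-\xi/2$. So $(\bar\psi_1,\bar\psi_2)$ is a $\xi$-solution.

If all payoffs coincide, start from any profile. While some agent can gain more than $\xi$, switch it to a best response, computed type by type. The common payoff lies in $[0,H]$, so there are at most $H/\xi$ switches. ∎

**Step 3: Backward induction.** Put $\xi=\epsilon/H$ and $W_{i,H+1}=0$. For $h=H,\dots,1$ and each $\widehat c_h$, form the stage game with prior $\beta_h(\cdot\mid\widehat c_h)$ and payoffs
$$Q_i(p_h,a_h)=\widehat r_{i,h}(w_h,o_h,a_h)+\sum_{o_{h+1}}\widehat P_{h+1}(o_{h+1}\mid w_{h+1})\,W_{i,h+1}(\widehat c_{h+1}),$$
omitting the sum when $h=H$. This is well defined: $(\widehat c_h,p_h,a_h)$ determines $w_h$, $o_h$ and $w_{h+1}$, and together with $o_{h+1}$ it determines $\widehat c_{h+1}$.

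Compute a $\xi$-solution, and let $W_{i,h}(\widehat c_h)\in[0,H-h+1]$ be agent $i$'s expected payoff under it. Let $\pi$ play these solutions, with fresh randomness at each step. If $\mathcal M$ is zero-sum or cooperative, then by induction every stage game is constant-sum or has equal payoffs, so $\pi$ is a product policy.

Let $\phi$ be a modification for agent $i$. Given $c_h$, it acts at step $h$ as a function of $(p_{i,h},a_{i,h})$. By Lemma 1, the types have law $\beta_h(\cdot\mid\widehat c_h)$ under $\phi\diamond\pi$. Therefore
$$\mathbb E^{\phi\diamond\pi,\mathcal M}\big[\widehat r_{i,h}+W_{i,h+1}(\widehat c_{h+1})\,\big|\,c_h\big]\le W_{i,h}(\widehat c_h)+\xi. \tag{3}$$
Under $\pi$ itself, the left side equals $W_{i,h}(\widehat c_h)$. The law of $c_1$ does not depend on the policy, so taking expectations and summing over $h$ gives
$$V_i^{\phi\diamond\pi,\mathcal M}\le\mathbb E\,W_{i,1}(\widehat c_1)+H\xi=V_i^{\pi,\mathcal M}+\epsilon.$$
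There are at most $(AO)^{L+d+1}$ pairs $(\widehat c_h,p_h)$ at each step, which gives the running time. ∎

### 5.2 Proof of Theorem 2

For a pair $(o,u)$ at step $k$, define the matrix
$$M_{(o,u)}(s',s)=\mathbb O_k(o\mid s)\,\mathbb T_k(s'\mid s,u).$$
For $w=(o_t,u_t,\dots,o_{h-1},u_{h-1})$, let $M_w=M_{(o_{h-1},u_{h-1})}\cdots M_{(o_t,u_t)}$.

Given a central policy and a history $x_t$, let $\mathcal W(x_t)$ be the set of continuations $w$ up to step $h$ whose controls follow the policy. If $s_t\sim b$, then $w\in\mathcal W(x_t)$ occurs with probability $|M_wb|$, and the law of $s_h$ given $w$ is
$$b_w=M_wb/|M_wb|.$$
Terms of weight zero are omitted from all sums.

**Step 1: Forgetting the prior.** This is the only place where observability is used. The idea is that convexity reduces the problem to priors with disjoint supports, where observability is strongest.

**Lemma 3.** Let $\rho=\sqrt{1-\gamma^2}$. For all $t\le h\le H$, every central policy, every $x_t$ and all $b,\nu\in\Delta(\mathcal S)$,
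$$\sum_{w\in\mathcal W(x_t)}\min\{|M_wb|,|M_w\nu|\}\,\|b_w-\nu_w\|_1\le2\rho^{\,h-t}.$$

*Proof.* For nonnegative vectors $f,g$, define
$$D(f,g)=\Big\|f-\frac{|f|}{|f+g|}(f+g)\Big\|_1=\frac{|f||g|}{|f|+|g|}\,\Big\|\frac f{|f|}-\frac g{|g|}\Big\|_1,$$
with $D=0$ if either vector is zero. Since $\min\{y,y'\}\le2yy'/(y+y')$, it suffices to prove that, for all $f,g\ge0$,
$$\sum_{w\in\mathcal W(x_t)}D(M_wf,M_wg)\le\rho^{\,h-t}\sqrt{|f||g|}. \tag{4}$$

We induct on $h-t$. For $h=t$, we have $D(f,g)\le2|f||g|/(|f|+|g|)\le\sqrt{|f||g|}$.

For $h>t$, fix $z=f+g$ and let $f$ vary in the box $0\le f\le z$. By the first formula for $D$, each term on the left of (4) is the norm of a linear function of $f$, hence convex. The right side is a multiple of $\sqrt{|f|(|z|-|f|)}$, which is concave. So it suffices to check (4) at the vertices of the box, where $f$ and $g$ have disjoint supports. We may assume both are nonzero.

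Let $\lambda=\mathbb O_t^\top f/|f|$ and $\lambda'=\mathbb O_t^\top g/|g|$. The supports of $f$ and $g$ are disjoint, so Assumption 1 gives $\tau:=\frac12\|\lambda-\lambda'\|_1\ge\gamma$. By Cauchy–Schwarz,
$$\sum_o\sqrt{\lambda(o)\lambda'(o)}\le\Big(\sum_o\min\{\lambda(o),\lambda'(o)\}\sum_o\max\{\lambda(o),\lambda'(o)\}\Big)^{1/2}=\sqrt{(1-\tau)(1+\tau)}\le\rho .$$

Split the sum in (4) according to the first observation $o$, which determines the first control $u$. The vectors $M_{(o,u)}f$ and $M_{(o,u)}g$ have masses $|f|\lambda(o)$ and $|g|\lambda'(o)$. By the induction hypothesis, the sum is at most
$$\rho^{\,h-t-1}\sum_o\sqrt{|f|\lambda(o)\,|g|\lambda'(o)}\le\rho^{\,h-t}\sqrt{|f||g|}.\qquad∎$$

**Step 2: Bounding the sampling error.** Fix a round and a step $h$. From now on $t=t(h)$. Let $\nu$ be the law of $s_t$ under a uniformly chosen member of $\Psi$, and put $q(w)=|M_w\nu|$. In the episodes collected for $h$,
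$$\mathbb P(w_h=w,\,s_h=s,\,o_h=o,\,a_h=a)=U^{-(h-t)}A^{-1}\,(M_w\nu)(s)\,\mathbb O_h(o\mid s). \tag{5}$$

For $v\in\mathbb R^{\mathcal S}$, let $e_h(v,w)$ be the larger of
$$\frac12\sum_o\Big|\sum_sv(s)\big(\mathbb O_h(o\mid s)-\widehat P_h(o\mid w)\big)\Big|$$
and
$$\max_i\sum_o\max_a\Big|\sum_sv(s)\,\mathbb O_h(o\mid s)\big(r_{i,h}(s,a)-\widehat r_{i,h}(w,o,a)\big)\Big|.$$
When $v$ is the law of $s_h$, these are the model's errors in predicting the observation and the rewards. As a function of $v$, $e_h(v,w)$ is a seminorm bounded by $\|v\|_1$.

**Lemma 4.** With probability at least $1-\delta$, in every round and for every $h$,
$$\sum_w|\widehat q_h(w)-q(w)|\le\theta\qquad\text{and}\qquad\sum_wq(w)\,e_h(\nu_w,w)\le\theta. \tag{6}$$

*Proof.* The estimates are formed from the sample averages of $\mathbf 1[w]$, $\mathbf 1[w,o]$, $\mathbf 1[w,o,a]$ and $\mathbf 1[w,o,a]\,r_{i,h}$. Over all rounds and steps there are at most $8H^2S(AO)^{L+2}\le1/(2\eta)$ such averages. By Hoeffding's inequality, conditionally on earlier rounds, each is more than $\eta$ from its mean with probability at most $2e^{-2N\eta^2}$. So with probability at least $1-\delta$, all are within $\eta$.

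On this event, (5) gives $|\widehat q_h(w)-q(w)|\le\eta A^L$.

Next, let $\widehat m\in[0,1]$ be the empirical mean of a variable $Y\in[0,1]$ on an event $E$. The sample average of $\mathbf 1_E(Y-\widehat m)$ is zero, even if $E$ was never seen. For our estimates it follows that
$$\big|\mathbb E[\mathbf 1_EY]-\widehat m\,\mathbb P(E)\big|\le2\eta.$$
Applying this to $\widehat P_h$ and $\widehat r_{i,h}$, and using (5), gives
$$q(w)\,e_h(\nu_w,w)=e_h(M_w\nu,w)\le2\eta A^{L+1}O.$$
Summing both bounds over the at most $(AO)^L$ windows proves (6). ∎

We assume (6) for the rest of the proof.

**Step 3: The model is accurate until an alarm.** Lemma 3 weights a window by the smaller of two probabilities. The test (2) ensures that, up to the factor $K$, this is the weight we need.

**Lemma 5.** In every round, for every central policy $\pi$ and agent $i$,
$$\mathbb P^{\pi,\mathcal M}(\text{alarm})\le\mathbb P^{\pi,\mathcal G}(\text{alarm})+4H/\kappa, \tag{7}$$
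$$|V_i^{\pi,\mathcal G}-V_i^{\pi,\mathcal M}|\le H\,\mathbb P^{\pi,\mathcal M}(\text{alarm})+8H^2/\kappa. \tag{8}$$

*Proof.* Run $\pi$ in $\mathcal G$ and $\mathcal M$ together. While the histories agree, couple the two conditional laws of $o_h$ given $x_h$ so that the observations differ with probability equal to their total variation distance. After they differ, continue independently.

Let $E_h$ be the event that the runs have the same $x_h$ and no alarm has occurred at steps $1,\dots,h$. Let $\mathrm{err}_h=e_h(v,w_h)\in[0,1]$, where $v$ is the law of $s_h$ given $x_h$ in $\mathcal G$. We claim that
$$\mathbb E[\mathbf 1_{E_h}\,\mathrm{err}_h]\le4K\theta=4/\kappa. \tag{9}$$

On $E_h$ the runs share $x_t$, so condition on a common history $x_t$. Let $b$ be the law of $s_t$ given $x_t$ in $\mathcal G$. A continuation $w\in\mathcal W(x_t)$ has probability $|M_wb|$ in $\mathcal G$. If it raises no alarm at step $h$, it has probability at most $K\widehat q_h(w)$ in $\mathcal M$. So the conditional probability of $E_h\cap\{w_h=w\}$ is at most
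$$\min\{|M_wb|,K\widehat q_h(w)\}\le K\min\{|M_wb|,q(w)\}+K|\widehat q_h(w)-q(w)|.$$
On that event, $\mathrm{err}_h=e_h(b_w,w)$ is at most $1$ and at most $\|b_w-\nu_w\|_1+e_h(\nu_w,w)$. By (6), the conditional expectation of $\mathbf 1_{E_h}\mathrm{err}_h$ is therefore at most
$$K\sum_{w\in\mathcal W(x_t)}\min\{|M_wb|,q(w)\}\,\|b_w-\nu_w\|_1+2K\theta .$$
If $t=1$, then $b=\nu=\mu_1$ and the sum vanishes. Otherwise $h-t=L$, and Lemma 3 bounds the sum by $2\rho^L\le2e^{-\gamma^2L/2}\le2\theta$. This proves (9).

Let $B$ be the event that, for some $h$, $E_h$ holds and the two observations $o_h$ differ. The first term defining $e_h$ is the total variation distance in the coupling, so (9) gives $\mathbb P(B)\le4H/\kappa$. Outside $B$, the first alarm in $\mathcal M$ occurs at a history shared by both runs. This proves (7).

For (8), replace the reward in $\mathcal G$ by $\bar r_h=\mathbb E[r_{i,h}(s_h,a_h)\mid x_h,o_h]$, which does not change the value. The second term defining $e_h$ gives
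$$\mathbb E\big[\,|\bar r_h-\widehat r_{i,h}(w_h,o_h,a_h)|\ \big|\ x_h\big]\le\mathrm{err}_h$$
for the run in $\mathcal G$. If neither $B$ nor an alarm in $\mathcal M$ occurs, the trajectories coincide and every $E_h$ holds. Otherwise the total rewards differ by at most $H$. Hence
$$|V_i^{\pi,\mathcal G}-V_i^{\pi,\mathcal M}|\le H\big(\mathbb P^{\pi,\mathcal M}(\text{alarm})+\mathbb P(B)\big)+\sum_h\mathbb E[\mathbf 1_{E_h}\mathrm{err}_h],$$
and (8) follows from (9). ∎

**Step 4: Frequent alarms lead to a new hidden state.** Say that $\pi$ *covers* $(k,s)\in[H]\times\mathcal S$ if $\mathbb P^{\pi,\mathcal G}(s_k=s)\ge1/\kappa$. Say that $\Psi$ covers a pair if one of its members does.

**Lemma 6.** If $\Psi$ covers every pair covered by a central policy $\pi$, then $\mathbb P^{\pi,\mathcal G}(\text{alarm})\le2HS/\kappa$.

*Proof.* Fix $h$ and $x_t$. Let $\mathcal R\subseteq\mathcal W(x_t)$ be the set of continuations that raise an alarm at step $h$. The probabilities $\widehat P(w\mid x_t)$ sum to $1$ over $\mathcal W(x_t)$. So (2) and (6) give
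$$\sum_{w\in\mathcal R}|M_w\nu|\le\sum_{w\in\mathcal R}\widehat q_h(w)+\theta\le\frac1K+\theta\le\frac2K .$$

If $\Psi$ covers $(t,s)$, then $\nu(s)\ge1/(\kappa|\Psi|)$. Let $\mathbf 1_s$ be the point mass at $s$. Since $M_w$ is nonnegative and $2|\Psi|\le2(HS+1)\le\kappa$,
$$\mathbb P^{\pi,\mathcal G}(\text{alarm at }h\mid x_t,\,s_t=s)=\sum_{w\in\mathcal R}|M_w\mathbf 1_s|\le\frac{2}{K\nu(s)}\le\frac{2|\Psi|}{\kappa^2}\le\frac1\kappa .$$

By hypothesis, the states $s$ for which $\Psi$ does not cover $(t,s)$ have total probability at most $S/\kappa$ under $\pi$. An alarm at step $h$ thus has probability at most $(S+1)/\kappa\le2S/\kappa$. Summing over $h$ finishes the proof. ∎

**Step 5: Termination and complexity.** Suppose the policy computed in a round covers no new pair. Then Lemma 6 and (7) give $\mathbb P^{\pi,\mathcal M}(\text{alarm})\le6HS/\kappa$, and the algorithm returns. There are only $HS$ pairs, so it returns within $HS+1$ rounds.

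At that point every central policy has alarm probability at most $6HS/\kappa$ in $\mathcal M$. By (8), its value error is at most $14H^2S/\kappa=\alpha$. The bound extends to mixtures by averaging. Empirical means and the default reward $\frac12$ preserve the zero-sum and cooperative properties.

The maximization in Algorithm 1 is a dynamic program. Set $F_{H+1}=0$. Set $F_h(x_h)=1$ if $x_h$ raises an alarm at step $h$, and otherwise
$$F_h(x_h)=\sum_o\widehat P_h(o\mid w_h)\max_uF_{h+1}(x_h,o,u).$$
The policy plays the maximizing controls, with fixed actions for the other agents. By (2), both $F_h$ and this policy depend on $x_h$ only through its last $2L$ pairs.

The algorithm uses at most $(HS+1)HN$ episodes. Since $H,S,1/\theta\le2^L\le(AO)^L$, its time and sample complexities are $(AO)^{CL}\log\frac1\delta$. ∎

### 5.3 Proof of Theorem 3

Apply Theorem 2 with $\alpha=\epsilon/4$, so that $L\le C\gamma^{-2}\log\frac{SH}{\epsilon}$. Then use Theorem 1 to compute an $\epsilon/2$-CE $\pi$ of $\mathcal M$. For every agent $i$ and modification $\phi$, both $\pi$ and $\phi\diamond\pi$ are mixtures of central policies. Therefore
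$$V_i^{\phi\diamond\pi,\mathcal G}\le V_i^{\phi\diamond\pi,\mathcal M}+\tfrac\epsilon4\le V_i^{\pi,\mathcal M}+\tfrac{3\epsilon}4\le V_i^{\pi,\mathcal G}+\epsilon .$$
So $\pi$ is an $\epsilon$-CE of $\mathcal G$. In the zero-sum and cooperative cases it is a product policy, hence an $\epsilon$-NE. The factor $\operatorname{poly}(H,1/\epsilon)$ in Theorem 1 is absorbed into $(AO)^{CL}$.

If $\mathcal G$ is known, replace every sample average in Algorithm 1 by its expectation, so that (6) holds with zero error. The policies in $\Psi$ remember only $2L$ pairs. These expectations can therefore be computed in time $(AO)^{CL}$ by a forward recursion over the state and the last $2L$ pairs. The resulting algorithm is deterministic. ∎

## 6 Concluding Remarks

The two assumptions play separate roles in this proof. Observability makes a finite-memory model learnable, and enters only through Lemma 3. Information sharing makes such a model solvable, through Lemma 1.

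For $n=1$, Theorem 3 also improves the single-agent bound of [GMR22b]. Taking $\nu$ uniform in Lemma 3 bounds the expected filtering error after $L$ steps by $2S(1-\gamma^2)^{L/2}$. The order $\gamma^2$ of this rate matches the lower bound in [GMR22a, Proposition 6.5]. Our argument does not address the question, raised in [GMR22b], of whether quasi-polynomial time can be combined with polynomially many samples.
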